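# A Sharp Gain Threshold for the Evolution Partial Differential Equation with Arbitrary Definite Conditions

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **The modified Evolution Partial Differential Equation (EPDE) of Zhang, Yong and Qian starts an optimal control computation from an infeasible guess and removes the infeasibility at an exponential rate $k$. We determine when it inherits the convergence of the feasible method. Consider fixed-time problems with at least two states, Lipschitz dynamics and first derivatives, bounded costates, and gain-weighted cost curvature below $\Lambda$. On this class, convergence to an optimum from all feasible guesses implies the same from all guesses if and only if $k\ge\Lambda$. Below the threshold, we construct a real-analytic, noncoercive problem on which every feasible guess succeeds and an open set of infeasible guesses diverges. With four states, we construct a smooth coercive problem on which every feasible evolution converges and an open set of infeasible guesses circles a closed curve of non-optimal solutions forever. With three states, the lower bound extends to every scheme that is local, ignores decoupled states, and restores feasibility at rate at most $k$.**

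## I. INTRODUCTION

An Optimal Control Problem (OCP) asks for the input of a dynamic system that minimizes a performance index, and it is usually solved by improving a guess. Some methods satisfy the state equations throughout the computation. Others accept an infeasible guess and satisfy them only in the limit. The latter are easier to initialize, and one would like to know whether they are equally reliable.

The Variation Evolving Method (VEM) [1] improves the guess continuously along a virtual time $\tau$. Its compact form [2] requires a feasible guess. In Ref. [3], Zhang, Yong and Qian removed this requirement by making the constraint residuals decay exponentially, with any positive-definite gains. They asked whether the resulting Evolution Partial Differential Equation (EPDE) might approach a limit cycle instead of an equilibrium, and excluded this by a Lyapunov argument. For the related feedback linearization flow in finite dimensions, Ref. [4] proves that the error in the optimality conditions tends to zero for all positive diagonal gains, under boundedness and regularity assumptions. Convergence of the solution itself is known under further hypotheses, such as analyticity together with compactness [5][6], or properness of the cost and its gradient [7].

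In this paper we assume the strongest natural property of the feasible method, namely that it reaches an optimum from every guess, and find exactly which gains pass this property to arbitrary guesses. On the class defined in Section II, the residual must decay faster than the *fastest* mode of the feasible evolution. Sufficiency is an adaptation of the shadowing argument of Benaïm and Hirsch [8]. The contribution is the matching lower bound, together with a limit-cycle example and an extension to other local schemes.

The closest earlier examples are those of Sontag and Krichman [9] and Teel and Hespanha [10], in which globally stable systems are driven to infinity by integrable and by exponentially decaying inputs, respectively. Here the destabilized system is a globally Lipschitz, real-analytic gradient system, and the critical decay rate is identified. Thieme [11] gave other systems that behave unlike their autonomous limits. Non-convergent gradient flows are known [12][13], whereas in our examples every unperturbed trajectory converges. The device of letting ever weaker forces act for ever longer times also appears in Ref. [13].

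Throughout, the terminal time is fixed, as in the first example of Ref. [3]. We first review the modified EPDE, then establish the threshold, and finally illustrate it.

## II. PRINCIPLE OF THE MODIFIED EPDE

A dot denotes differentiation in the normal time $t$. Along an evolution, a prime denotes differentiation in $\tau$. The horizon is scaled to $[0,1]$.

**Problem 1**: Minimize
$$J=\varphi(x(1))+\int_0^1L(x,u,t)\,dt\quad\text{subject to}\quad \dot x=f(x,u,t),\quad x(0)=x_0, \tag{1}$$
where $x\in H^1([0,1],\mathbb R^n)$ and $u\in L^2([0,1],\mathbb R^m)$.

A *guess*, or definite condition, is any pair $(x,u)\in H^1\times L^2$. Its residual is $e=(e_0,e_f)$, where $e_0=x(0)-x_0$ and $e_f=\dot x-f$. Along the guess, define
$$-\dot\lambda=L_x+f_x^{\mathrm T}\lambda,\qquad \lambda(1)=\varphi_x(x(1)),\qquad p_u=L_u+f_u^{\mathrm T}\lambda .$$
Since $(u,e)$ determines $x$, the modified EPDE may be written as
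$$u'=-Kp_u,\qquad e_0'=-K_0e_0,\qquad e_f'=-K_fe_f, \tag{2}$$
with symmetric positive-definite gains $K,K_0,K_f$. This is Eq. (50) of Ref. [3]. Its state equation is derived there from the two residual laws, and integration by parts shows that its variable $p_f$ equals $\lambda$. For $e=0$, Eq. (2) is the feasible evolution of Ref. [2]. We put
$$k=\min\big(\operatorname{eig}K_0\cup\operatorname{eig}K_f\big).$$

**Assumption 1**: The data $f,L,\varphi$ and their first derivatives in $(x,u)$ are continuous. These derivatives, and $f$ itself, are globally Lipschitz in $(x,u)$, uniformly in $t$. An optimal solution exists, and $\sup_{t,\tau}|\lambda|<\infty$ along each evolution.

The last condition is the bound on $p_f$ assumed in Ref. [3]. A problem satisfying Assumption 1 is called *regular*. A guess *succeeds* if its evolution converges in $H^1\times L^2$ to an optimal solution.

Let $\mathcal J(u)$ be the cost of the feasible pair with control $u$. Its $L^2$ gradient is $p_u$ at $e=0$. With $\|u\|_K^2=\int_0^1u^{\mathrm T}K^{-1}u\,dt$, the *curvature* of the problem is
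$$\sup_{u\ne\tilde u}\frac{\langle\nabla\mathcal J(u)-\nabla\mathcal J(\tilde u),\,u-\tilde u\rangle}{\|u-\tilde u\|_K^2}. \tag{3}$$
It is the largest instantaneous rate at which two feasible evolutions can approach each other.

## III. THE GAIN THRESHOLD

### *A. Former results*

An approximate trajectory is shadowed by a true one when its error decays faster than true trajectories can approach each other [8]. For Eq. (2), this principle takes the following form.

**Theorem 1**: Suppose a regular problem has curvature less than $k$. Then every evolution is within $O(e^{-k\tau})$ of some feasible evolution in $H^1\times L^2$. In particular, if all feasible guesses succeed, then all guesses succeed.

Proof: For two guesses, put $D=\|u-\tilde u\|+\|e-\tilde e\|$. Gronwall's inequality for the state and costate equations gives
$$\|x-\tilde x\|_{H^1}\le CD,\qquad \|\lambda-\tilde\lambda\|_\infty+\|p_u-\tilde p_u\|\le C(1+\|\lambda\|_\infty)D. \tag{4}$$
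Thus $p_u$ is locally Lipschitz with linear growth in $(u,e)$, and evolutions exist for all positive and negative $\tau$. By Assumption 1 and Eq. (4), a given evolution satisfies $\|u'+K\nabla\mathcal J(u)\|_K\le C_1e^{-k\tau}$ for $\tau\ge0$.

Let $\Lambda_0\in(0,k)$ bound the curvature, and let $u_T$ be the feasible evolution with $u_T(T)=u(T)$. By Eq. (3),
$$\|u-u_T\|_K'\ge-\Lambda_0\|u-u_T\|_K-C_1e^{-k\tau}.$$
Integrating backward from $T$ gives
$$\|u(\tau)-u_T(\tau)\|_K\le\frac{C_1}{k-\Lambda_0}e^{-k\tau},\qquad 0\le\tau\le T. \tag{5}$$
For $S>T$, Eqs. (3) and (5) give
$$\|u_S(0)-u_T(0)\|_K\le e^{\Lambda_0T}\|u_S(T)-u(T)\|_K=O(e^{(\Lambda_0-k)T}).$$
Hence $u_T(0)$ converges as $T\to\infty$. The feasible evolution from its limit satisfies Eq. (5) for all $\tau\ge0$, and Eq. (4) controls the states. ■

### *B. Reduction and construction of a clock*

We first realize a finite-dimensional gradient system as an OCP. Let $\Phi$ be smooth on $\mathbb R^N$, with $N\le n$. Take an $N\times n$ matrix $\pi$ with orthonormal rows, the vector $b(t)$ of the first $N$ orthonormal polynomials on $[0,1]$, and $c\in\mathbb R^m$ with $c^{\mathrm T}Kc=1$. For $w\in\mathbb R^n$, $z_0\in\mathbb R^N$ and $0\le\nu<k$, set
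$$\begin{gathered}f=\pi^{\mathrm T}b(t)c^{\mathrm T}u-w,\qquad x_0=-w,\qquad L=\tfrac\nu2u^{\mathrm T}K^{-1}u,\\ \varphi(x)=\Phi(z_0+\pi x)-\tfrac\nu2|\pi(x+2w)|^2.\end{gathered} \tag{6}$$

**Lemma 1**: Put
$$z=z_0+\pi x(1),\quad a=\int_0^1b\,c^{\mathrm T}u\,dt,\quad u^\perp=u-Kc\,b^{\mathrm T}a,\quad \bar e=e_0+\int_0^1e_f\,dt.$$
Then $z=z_0-2\pi w+a+\pi\bar e$, and Eq. (2) gives
$$z'=-\nabla\Phi(z)+d(\tau),\qquad d=\pi(\nu\bar e+\bar e'),\qquad (u^\perp)'=-\nu u^\perp. \tag{7}$$
Moreover $\|u\|_K^2=|a|^2+\|u^\perp\|_K^2$, and $\mathcal J=\Phi(z)+\frac\nu2\|u^\perp\|_K^2$ on feasible pairs.

Proof: Integration gives $x(1)+2w=\pi^{\mathrm T}a+\bar e$. The costate is constant in $t$, so
$$u'=-\nu u-Kc\,b^{\mathrm T}\big(\nabla\Phi(z)-\nu a-\nu\pi\bar e\big).$$
Therefore $a'=-\nabla\Phi(z)+\nu\pi\bar e$, which yields Eq. (7). The last two identities follow from $\int_0^1 bb^{\mathrm T}dt=I$ and $c^{\mathrm T}Kc=1$. ■

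One coordinate of $z$ will be called $y$. Let $\hat y^{\mathrm T}$ be the corresponding row of $\pi$. For $\delta>0$, let $\mathcal E_\delta$ consist of the initial residuals for which each of the vectors $r=e_0$ and $r=\int_0^1e_f\,dt$ satisfies
$$|r|<2\delta,\qquad \hat y^{\mathrm T}\Pi r>\tfrac\delta2|\Pi\hat y|^2$$
for every spectral projection $\Pi$ of its gain matrix with $\Pi\hat y\ne0$. This set is open and contains $e_0=e_f=\delta\hat y$. Expanding $d$ in eigenspaces shows that, on $\mathcal E_\delta$,
$$|d(\tau)|\le A\delta e^{-k\tau},\qquad d_y(\tau)\le-A^{-1}\delta e^{-\bar k\tau}. \tag{8}$$
Here $A\ge1$ and $\bar k\ge k$ are independent of $\delta$ and $\Phi$. If $\hat y$ is an eigenvector of $K_0$ or $K_f$ for the eigenvalue $k$, we may take $\bar k=k$.

Another coordinate $s$ of $z$ will act as a clock. It exposes the remaining coordinates $\xi$ to prescribed potentials $W_i$ for approximately prescribed times $T_i$. From now on, $\epsilon\in(0,1/100)$ is sufficiently small and $\theta=\epsilon/10$. The checkpoints are either $s_i=i$, with $s_\infty=\infty$, or $s_i=-2^{-i}$, with $s_\infty=0$. Put $\ell_i=s_{i+1}-s_i$ for $i\ge0$.

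**Lemma 2**: There are numbers $0<\gamma_i\le\epsilon^2e^{-1/\ell_i}$ and $M_i\ge1$, and a smooth partition of unity $(\zeta_i)$ on $(-\infty,s_\infty)$, with the following property. For any $T_i\ge M_i$ there is a smooth $h>0$, with $v=-dh/ds>0$, such that for all smooth $W_i$ with $|W_i|+|\nabla W_i|\le\gamma_i$, the function
$$F(s,\xi)=h(s)+\sum_i\zeta_i(s)W_i(\xi)$$
satisfies:

i) $F_s\le-v/2$, and $|F|,|\nabla F|,|\nabla F_s|\le\epsilon^2$.

ii) Suppose $s'=-\omega(\tau)F_s(s,\xi(\tau))+d_s(\tau)$ with $|\omega-1|\le\theta$, and
$$|s(\tau_i)-s_i|+\int_{\tau_i}^\infty|d_s|\,d\tau\le\theta\ell_i. \tag{9}$$
Then $s$ first reaches $s_{i+1}$ at a time $\tau_{i+1}\le\tau_i+(1+\epsilon)T_i$. On $[\tau_i,\tau_{i+1}]$, called *stage $i$*, we have $\zeta_i+\zeta_{i+1}=1$. This stage contains $[\tau_i,\tau_i+(1-\epsilon)T_i]$, called its *pure part*, on which $\zeta_i=1$.

iii) If $s_\infty=0$ and $\|W_i\|_{C^r}=O(\gamma_i)$ for each $r$, then $F(-|s|,\xi)$, extended by zero at $s=0$, is $C^\infty$.

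Proof: Let $v_0=c_0e^{-s^2}$ if $s_\infty=\infty$, and $v_0=c_0e^{-s^2+1/s}$ if $s_\infty=0$. Choose $M_i$ so that $\ell_i/M_i\le v_0/2$ on $[s_i-\ell_i,s_{i+1}]$. For $s\le s_0$, take $v=v_0$ and $\zeta_0=1$.

On $[s_i,s_{i+1}]$, write $\hat s=(s-s_i)/\ell_i$ and set
$$v=\sigma(\hat s)\,\ell_i/T_i+(1-\sigma(\hat s))\,v_0,$$
where $\sigma$ is a fixed cutoff supported in $(0,1-2\theta)$ and equal to $1$ on $[\theta,1-3\theta]$. Let $\zeta_{i+1}=1-\zeta_i$ rise from $0$ to $1$, with a fixed profile, over $1-2\theta\le\hat s\le1-\theta$. Put $h=\int_s^{s_\infty}v$.

Each derivative of $v$ is $O(c_0)$ and tends to zero at $s_\infty$, uniformly in the $T_i$, because $v_0$ and its derivatives are flat there. Choosing first $c_0$ and then the $\gamma_i$ small gives i). The same flatness, together with $\zeta_i^{(r)}=O(\ell_i^{-r})$, gives iii).

Under Eq. (9), $s$ never falls below $s_i-\theta\ell_i$. Between this point and $s_{i+1}$ we have $\zeta_i+\zeta_{i+1}=1$ and $-F_s\ge\ell_i/T_i$. So the stage lasts at most $T_i(1+\theta)/(1-\theta)$. Before $\zeta_i$ can change, $\hat s$ must cross $[\theta,1-3\theta]$, where $-F_s=\ell_i/T_i$. This takes at least $T_i(1-5\theta)/(1+\theta)$, proving ii). ■

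We also fix the following smooth functions.

- $P=\epsilon P_0$, where $P_0(4)=0$, $P_0''(4)>0$, and $P_0'(y)=-y^2$ on $[-1,3]$. Further, $P_0'<0$ on $(-\infty,4)\setminus\{0\}$, $P_0'>0$ on $(4,\infty)$, and $P_0$ is affine near $\pm\infty$. Thus $P\ge9\epsilon$ for $y\le0$.
- $\alpha(y)$ is a cutoff equal to $1$ for $y\le2$ and $0$ for $y\ge3$.
- $\psi(\xi)=|\xi|^2/(1+|\xi|^2)$, in any dimension.
- $g$ is even, equals $y^2/2$ for $|y|\le\epsilon/4$, and is constant for $|y|\ge1$. It satisfies $-\epsilon\le g''\le1$, and $0\le g'(y)\le y$ for $y\ge0$. To obtain $g'$, mollify the odd function that rises with slope $1$ to $\epsilon/2$, descends with slope $-\epsilon$, and then stays at zero.

### *C. Mathematical validation of the lower bound*

The potential below has a ledge $y<0$, an edge $y=0$, and its minimum near $y=4$. As the clock advances, three events repeat. A funnel draws the gradient trajectories to within about $e^{-\kappa\tau}$ of the edge. A push of that size moves them across. A long wait lets them fall. If $k<\kappa$, a force of size $e^{-k\tau}$ outweighs every late push.

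**Lemma 3**: Let either $\kappa_j\equiv\kappa>0$ or $\kappa_j=j+1$. There is a real-analytic function $\Phi(s,y)$ on $\mathbb R^2$, with bounded gradient, such that:

i) Every solution of $z'=-\nabla\Phi(z)$ converges to the unique minimizer $z^*$. This minimizer is nondegenerate, and $\Phi\ge\Phi(z^*)+\epsilon$ for $y\le0$.

ii) Given $\beta>0$ and $0<\bar k<\lim\kappa_j$, the following holds for all large $j$. If $z'=-\nabla\Phi(z)+d$, with $d$ continuous and
$$|s(0)-3j|+\int_0^\infty|d_s|\,d\tau\le\theta,\qquad y(0)<0,\qquad d_y\le-\beta e^{-\bar k\tau},$$
then $y<0$ for all $\tau\ge0$, and $s\to\infty$.

iii) If $\kappa_j\equiv\kappa$, then, with an absolute constant $C$,
$$-C(1+\kappa)\epsilon\,I\preceq\nabla^2\Phi\preceq\big(\kappa+C(1+\kappa)\epsilon\big)I. \tag{10}$$

Proof: *Construction.* Use Lemma 2 with $s_i=i$. Put $\mu_j=\kappa_j(1+2\epsilon)/(1-2\epsilon)$ and
$$W_{3j}=\mu_jr_j^2\,g(y/r_j),\qquad W_{3j+1}=-\epsilon\rho_j^2\tanh(y/\rho_j),\qquad W_{3j+2}=0.$$
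Take $r_j\in(0,1)$ small enough for the bound required in Lemma 2.

The other parameters are chosen successively for $j=0,1,\dots$, with $\rho_{-1}=1$. First set $T_{3j+1}=\max(M_{3j+1},10/\epsilon)$. Next take $T_{3j}\ge M_{3j}$ so large that
$$\begin{gathered}\epsilon T_{3j}\ge\frac8{\epsilon^2r_j},\qquad (1+\epsilon)\sum_{i\le3j+1}T_i\le(1+2\epsilon)T_{3j},\\ \rho_j:=e^{-(1+2\epsilon)\kappa_jT_{3j}}\le\min(\gamma_{3j+1},\rho_{j-1}/2).\end{gathered} \tag{11}$$
Finally set $T_{3j+2}=\max\big(M_{3j+2},4/(\epsilon\rho_j^2)\big)$. Define
$$\Phi_0=P(y)+\alpha(y)F(s,y)+(1-\alpha(y))\epsilon^2\psi(s). \tag{12}$$

By Whitney's approximation theorem [14], for any positive continuous function $\eta$ on $\mathbb R^2$ there is a real-analytic $\Phi$ with
$$\sum_{r\le2}|\nabla^r(\Phi-\Phi_0)|\le\eta$$
pointwise. We require $\eta\le\min(\epsilon^2,\theta v/2)$ everywhere, and $\eta\le\epsilon^2\rho_{j+1}^2$ where $s\ge3j-1$. These conditions are locally finite. They make Lemma 2 ii) applicable while $y\le2$.

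On the half-plane $y\ge3$, we have $(z-\bar z)\cdot\nabla\Phi_0>0$ except at $\bar z=(0,4)$, and $\Phi_0$ is strongly convex on a small closed disc about $\bar z$. We take $\eta$ small enough to preserve strong convexity on this disc, and the inequality outside its interior.

The gradient of $\Phi$ is $O(\epsilon)$. Its Hessian is
$$\operatorname{diag}\Big(0,\sum_j\zeta_{3j}\,\mu_j\,g''(y/r_j)\Big)+O(\epsilon),$$
which proves iii).

*Gradient trajectories.* The speed $-\Phi_y$ has a positive lower bound on $y\le-1$ and on $1\le y\le3$. So a trajectory that ever has $y\ge1$ enters the half-plane $y\ge3$ and stays there. It then enters the disc and converges to the only critical point $z^*$ in it.

Suppose that $y<1$ forever. Then eventually $y\ge-1$, and $s$ increases through all late stages. Fix a large $j$. In the pure part of stage $3j$, as long as $y\le-\rho_j$, the approximation error is at most $\epsilon^2y^2$. Hence
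$$y'\ge\tfrac12\epsilon y^2+\mu_jr_j|g'(y/r_j)|.$$
If $y$ remained below $-\rho_j$, it would reach $-\epsilon r_j/4$ within time $8/(\epsilon^2r_j)\le\epsilon T_{3j}$. It would then satisfy $y'\ge\mu_j|y|$ for a time $(1-2\epsilon)T_{3j}$. This is impossible, since $e^{-(1-2\epsilon)\mu_jT_{3j}}=\rho_j$. Thus $y\ge-\rho_j$ by the end of the pure part, and this persists because $y'>0$ at $y=-\rho_j$.

In the pure part of stage $3j+1$, we have $y'\ge\epsilon\rho_j/3$ for $|y|\le\rho_j$. So $y\ge\rho_j$ after time $6/\epsilon$. From then through the pure part of stage $3j+2$, no funnel acts and $y'\ge\epsilon\rho_j^2/2$. By the choice of $T_{3j+2}$, $y$ reaches $1$, a contradiction.

All trajectories therefore converge to $z^*$, which must be the unique minimizer. Also $\Phi(z^*)\le\Phi(\bar z)\le\epsilon^2$, while $\Phi\ge9\epsilon-2\epsilon^2$ for $y\le0$. This proves i).

*Forced trajectories.* Since $\rho_l\to0$ and $\bar k<\lim\kappa_l$, for large $j$ we have
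$$\beta\rho_l^{\bar k/\kappa_l}>\rho_l\qquad\text{for all }l\ge j. \tag{13}$$
As long as $y\le0$, Lemma 2 applies to the stages $3j,3j+1,\dots$ in turn. By Eq. (11), stage $3l+1$ ends by time $(1+2\epsilon)T_{3l}$. Until then, Eq. (13) gives $d_y<-\rho_l$.

On $y=0$, the function $P$ and the funnels exert no force. There $-\Phi_y<\rho_l$ in stages $3l$ and $3l+1$, and $-\Phi_y<\rho_{l+1}$ in stage $3l+2$. At a first zero of $y$ we would therefore have $y'<0$, which is impossible. So $y$ stays negative and every stage is completed. ■

**Theorem 2**: Let $n\ge2$ and $m\ge1$.

i) For any gains and any $\Lambda>k$, there is a regular problem of curvature less than $\Lambda$ on which every feasible guess succeeds, while on an open set of guesses
$$\|u(\tau)\|\to\infty,\qquad \inf_{\tau\ge0}J(\tau)>\min\mathcal J. \tag{14}$$
This set contains the zero guess and guesses with arbitrarily small residual. The dynamics are affine, $L=0$, and $\varphi$ is real-analytic with bounded gradient.

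ii) If the Lipschitz condition on $\varphi_x$ is dropped, there is a single problem of the same form with the following property. For every choice of gains, all feasible guesses succeed and Eq. (14) holds on a nonempty open set of guesses.

Proof: For i), take $\kappa\in(k,\Lambda)$, and $\epsilon$ so small that the upper bound in Eq. (10) is less than $\Lambda$. Insert the function of Lemma 3 into Eq. (6), with $\nu=0$ and $\hat y$ a unit eigenvector for $k$. The costate $\pi^{\mathrm T}\nabla\Phi(z)$ is bounded. By Lemmas 1 and 3, the problem is regular, its curvature is less than $\Lambda$, and all feasible guesses succeed.

Let $A\delta/k<\theta/2$, and take $j$ as in Lemma 3 ii) with $\beta=\delta/A$. The conditions
$$e\in\mathcal E_\delta,\qquad |s-3j|<\theta/2,\qquad y<0$$
define an open set of guesses. It is nonempty, since the control can give $z$ any value when $e$ is prescribed. On this set, Eqs. (7) and (8) and Lemma 3 give $|a|\to\infty$ and $J=\Phi(z)\ge\min\mathcal J+\epsilon$. Take the union over these $\delta$. To include the zero guess, choose $w=\delta\hat y$ and $z_0=(3j,-1)$ for one such pair $(\delta,j)$. The zero guess then has $e_0=e_f=\delta\hat y$ and $z=z_0$.

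For ii), take $\kappa_j=j+1$, $\nu=0$, $w=0$ and $z_0=0$, and fix $\pi$ and $c\ne0$. For arbitrary $K$, Eq. (7) holds after rescaling $\tau$ by $c^{\mathrm T}Kc$. Its solutions are global because $\nabla\Phi$ is bounded. Lemma 3 ii) now allows every $\bar k$, so the same argument applies. ■

Theorems 1 and 2 together give the threshold.

**Corollary 1**: Fix $n\ge2$, $m\ge1$, $\Lambda>0$ and the gains. The following are equivalent:

i) On every regular problem of curvature less than $\Lambda$, success of all feasible guesses implies success of all guesses.

ii) $k\ge\Lambda$.

### *D. A limit cycle*

The cost in Theorem 2 is not coercive. With a coercive cost, the same mechanism produces cycling.

**Lemma 4**: Let $0<k<\kappa$ and $A\ge1$. There is a coercive $C^\infty$ function $\Phi(s,y,q)$ on $\mathbb R\times\mathbb R\times\mathbb R^2$, satisfying Eq. (10), such that:

i) Every gradient trajectory converges. Those with $s(0)\ne0$ converge to the unique minimizer.

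ii) There are a simple closed curve $\Gamma$ of non-minimizing critical points, positive numbers $\delta_j\to0$, and nonempty open sets $U_j$ with the following property. Every solution of $z'=-\nabla\Phi(z)+d$ from $U_j$, with continuous $d$ satisfying Eq. (8) for $\delta=\delta_j$ and $\bar k=k$, is bounded, has limit set $\Gamma$, and goes around $\Gamma$ infinitely often.

Proof: *Construction.* Use Lemma 2 with $s_i=-2^{-i}$. Put $\mu=\kappa(1+2\epsilon)/(1-2\epsilon)$ and $R=1/\epsilon$. Let $\chi(q)=\chi_0(|q|/R)$, where $\chi_0$ is a fixed smooth nondecreasing function equal to $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Let $Q(\xi)=\epsilon Q_0(|\xi|-2R)$, where $Q_0$ is a fixed smooth convex function that vanishes on $(-\infty,0]$ and has slope $1$ on $[1,\infty)$.

Let $V_i=(0,R),(R,0),(R,0),(0,0)$ for $i\equiv0,1,2,3\pmod4$, respectively. Set $W_i=\frac14\gamma_i\psi(q-V_i)$, and add $-\rho_j\tanh y$ to it when $i=4j+2$. Define
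$$\begin{aligned}\Phi={}&P(y)+\mu\chi(q)g(y)+Q(s)+Q(q)\\&+\alpha(y)F(-|s|,y,q)+(1-\alpha(y))\epsilon^2\big(\psi(s)+\psi(q)\big).\end{aligned} \tag{15}$$
The funnel is now switched on and off by the motion of $q$.

To choose the durations, we first estimate this motion. Let $Y'=-\epsilon Y^2+e^{-k\tau}$ with $Y(0)=1$. Then $Y>0$, $\int_0^\infty Y^2<\infty$ and $Y\to0$. Thus
$$E(\tau)=\mu\|\nabla\chi\|_\infty Y(\tau)^2+e^{-k\tau}$$
is integrable. Suppose that $-1\le y\le0$, $|q|\le3R$ and $|d|\le e^{-k\tau}$ in the pure part of stage $i$. Then $y'\ge\epsilon y^2-|d|$, so $|y|\le Y(\tau-\tau_i)$. The force $-\nabla Q(q)$ does not increase $|q-V_i|$. Therefore
$$|q-V_i|'\le-c_R\gamma_i|q-V_i|+E(\tau-\tau_i), \tag{16}$$
where $c_R>0$ depends only on $R$. Hence there is a number $S_i$, independent of all the $T_l$ and $\rho_l$, such that
$$|q-V_i|\le2^{-i}\quad\text{from time }\tau_i+S_i\text{ to the end of the pure part.} \tag{17}$$

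Take $T_i\ge\max(M_i,2S_i,1/k,5)$, with equality for even $i$. Successively in $j$, choose $T_{4j+1}$ so large that
$$\begin{gathered}\epsilon T_{4j+1}\ge S_{4j+1}+4/\epsilon^2,\qquad (1+\epsilon)\sum_{i\le4j+2}T_i\le(1+2\epsilon)T_{4j+1},\\ \rho_j:=e^{-(1+2\epsilon)\kappa T_{4j+1}}\le\gamma_{4j+2}/4.\end{gathered} \tag{18}$$
Then put
$$y_j=\tfrac16\rho_j\min(1,1/\mu),\qquad \tilde y_j=y_je^{-\mu(2T_{4j+2}+S_{4j+3})},$$
and choose $T_{4j+3}$ with $(1-\epsilon)T_{4j+3}\ge S_{4j+3}+1/(\epsilon\tilde y_j)$.

By Lemma 2 iii), $\Phi$ is smooth. It is coercive, vanishes at $z^*=(0,4,0)$, and is positive elsewhere. Its Hessian consists of the entry $\mu\chi g''$ in position $yy$ plus $O((1+\mu)\epsilon)$. This gives Eq. (10).

*Gradient trajectories.* A trajectory that ever has $y\ge1$ enters $y\ge3$. There $(z-z^*)\cdot\nabla\Phi>0$ for $z\ne z^*$, so it converges to $z^*$.

Suppose that $y<1$ forever and $s(0)\ne0$. By symmetry, take $s(0)<0$. Eventually $y\ge-1$ and $|q|\le3R$, and $s$ passes through all late stages. The set $y\ge0$ is forward invariant, and $y$ increases while negative. Fix a large $j$.

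- If $y$ stays negative in the pure part of stage $4j+1$, then after time $\epsilon T_{4j+1}$ we have $|y|\le\epsilon/4$, and $\chi(q)=1$ by Eq. (17). For the rest of the pure part, $y'\ge\mu|y|$. So in every case $y\ge-\rho_j$ when the stage ends.
- In the pure part of stage $4j+2$, we have $y'\ge\rho_j/3-\mu\max(y,0)$. Thus $y\ge y_j$ within time $4$. Afterwards $y'\ge-\mu y$.
- In the pure part of stage $4j+3$, Eq. (16) holds without $E$, because $-\mu g\nabla\chi$ points toward $V_{4j+3}=0$. After time $S_{4j+3}$, we have $\chi(q)=0$ and $y\ge\tilde y_j$. Then $y'=\epsilon y^2$, and $y$ reaches $1$ before the pure part ends.

This is a contradiction.

It remains to treat trajectories in the invariant set $s=0$ with $y<1$ forever. There $F=0$, and $q$ moves inward along a ray, so it converges. If $y\le0$, then $y$ is nondecreasing and stays nonpositive. If $y>0$, it stays positive, and the right side of $y'=-P'(y)-\mu\chi(q(\tau))g'(y)$ is nondecreasing in $\tau$ for fixed $y$. Once $y'\ge0$, it therefore remains so. In either case $y$ is bounded and eventually monotone, which proves i).

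*Forced trajectories.* Put $\delta_j=\min(1,k)\,\theta\ell_{4j}/(2A)$, and define $U_j$ by
$$|s-s_{4j}|<\theta\ell_{4j}/2,\qquad -\tfrac12<y<0,\qquad |q|<R.$$
Since $\rho_l\le\exp(-2^{4l})$, for large $j$ we have $A^{-1}\delta_j\rho_l^{k/\kappa}>\rho_l$ for all $l\ge j$. We retain only these $j$.

As long as $y\le0$, each stage lasts at least $(\ln2)/k$, so Eq. (9) holds at each successive checkpoint. On $y=0$, the force $-\Phi_y$ is at most $\rho_l$ in stages $4l+1$ and $4l+2$, and vanishes in the other stages. By Eq. (18), $d_y<-\rho_l$ in those two stages. Hence $y<0$ forever and $s\to0$.

Because $\int_0^\infty|d|<1/2$, we also have $y>-1$ and $|q|\le2R$. Thus $|y(\tau)|\le Y(\tau)\to0$, and Eq. (17) holds in every stage.

Between the ends of the pure parts of stages $i$ and $i+1$, only $W_i$ and $W_{i+1}$ act. Their pulls do not increase the distance from $q$ to the segment $[V_i,V_{i+1}]$. This distance is therefore at most $2^{-i}+\int_{\tau_i}^\infty E$, which tends to zero. So $q$ repeatedly follows the boundary of the triangle with vertices $V_i$. This boundary, placed in $s=y=0$, is $\Gamma$. On it, $\nabla\Phi=0$ and $\Phi=P(0)>0$. ■

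**Theorem 3**: Let $n\ge4$ and $m\ge1$. For any gains and any $\Lambda>k$, there is a regular problem of curvature less than $\Lambda$ with linear dynamics, a positive-definite quadratic running cost in $u$, a $C^\infty$ terminal cost, and a coercive $\mathcal J$, such that:

i) Every feasible evolution converges. Every feasible guess outside one closed hyperplane converges to the unique optimal solution.

ii) From an open set of guesses, including guesses with arbitrarily small residual, the evolution approaches a closed curve of non-optimal stationary solutions and goes around it infinitely often.

Proof: Insert the function of Lemma 4 into Eq. (6), with $\nu=k/2$, $w=0$ and $z_0=0$. Choose $\kappa,\epsilon,\hat y$ as in Theorem 2 i). Along any evolution, Eq. (7) gives $\frac{d}{d\tau}\Phi(z)\le|d|^2/4$. By coercivity, $z$ and hence $\lambda$ are bounded, so the problem is regular. Lemma 1 gives the curvature bound and the coercivity of $\mathcal J$.

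Since $u^\perp$ and $e$ tend to zero, Lemma 4 and Eq. (8) give both assertions. The hyperplane is $\int_0^1c^{\mathrm T}u\,dt=0$. The open set is the union over $j$ of $\{z\in U_j,\ e\in\mathcal E_{\delta_j}\}$. ■

The cycle consists of equilibria and is traversed ever more slowly. Two features of Lemma 4 cannot be improved. For coercive $\Phi$, forced trajectories approach the critical set, so the exceptional set in i) cannot be empty. For real-analytic $\Phi$, bounded trajectories with exponentially decaying forcing converge [6], so $C^\infty$ cannot be replaced by analytic.

### *E. Other evolution equations*

One might hope to lower the threshold by adding correction terms to Eq. (2). Call a state *inert* if it obeys $\dot x_n=0$, $x_n(0)=0$ and occurs nowhere else in the problem. Consider any scheme that assigns an evolution to each regular problem and guess, and has these properties:

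- **Locality.** The evolution is unchanged when $\varphi$ is altered on a closed set that $x(1,\tau)$ never meets.
- **Separability.** If the guess is infeasible only in an inert state, the other variables follow the feasible evolution with gain $K$.
- **Rate at most $k$.** In that situation, the guess $x_n\equiv\delta>0$ gives $|x_n(1,\tau)|\ge c_1\delta e^{-k\tau}$, where $c_1>0$ depends only on the scheme.

Eq. (2) with $K_0=kI$ has these properties. They also allow corrections that use derivatives of any order at the current iterate, provided that inert states do not affect them.

**Theorem 4**: Let $n=3$, $m\ge1$, and fix $K$ and $\Lambda>k>0$. There is a regular $C^\infty$ problem of curvature less than $\Lambda$ on which every feasible guess succeeds under Eq. (2), while every scheme with the three properties satisfies Eq. (14) from guesses with arbitrarily small residual.

Proof: Take the dynamics of Eq. (6) with $\pi x=(x_1,x_2)=(s,y)$ and $w=0$, and put $L=0$. Take $\Phi_0$ from Eq. (12), with $\kappa$ and $\epsilon$ as in Theorem 2 i). Let $\Psi$ be $\Phi_0$ with all $W_{3l+1}$ deleted and the same $h$. For a cutoff $\sigma_1$ supported in $(-1,1)$ with $\sigma_1(0)=1$, set
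$$\varphi(s,y,x_3)=\Psi(s,y)+\alpha(y)\sum_l\zeta_{3l+1}(s)\,W_{3l+1}(y)\,\sigma_1(x_3/\rho_l). \tag{19}$$
The added terms have amplitude $\epsilon\rho_l^2$ and vary on scales at least $\rho_l$. So $\varphi$ has bounded first and second derivatives. On feasible pairs, $x_3=0$ and $\varphi=\Phi_0$. The proof of Lemma 3 applies to $\Phi_0$ with zero approximation error. Hence the problem is regular, has the stated curvature, and every feasible guess succeeds.

Now run the scheme on the regular problem with terminal cost $\Psi$, for which $x_3$ is inert. Start with $x_3\equiv\delta$ and otherwise feasibly, with $(s,y)=(3j,-1)$ at $t=1$. By separability, $(s,y)$ follows the gradient flow of $\Psi$. This flow leaves $y=0$ invariant, so $y<0$ forever and $s$ increases to infinity.

Take $j$ so large that Eq. (13) holds with $\beta=c_1\delta$ and $\bar k=k$. Then $|x_3(1,\tau)|>\rho_l$ whenever $s\in\operatorname{supp}\zeta_{3l+1}$. The terminal point therefore never meets the support of $\varphi-\Psi$. By locality, the scheme has the same evolution for $\varphi$, and Eq. (14) follows. ■

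## IV. ILLUSTRATIVE EXAMPLES

**Example 1**: The first example of Ref. [3] is the double integrator $\dot x_1=x_2$, $\dot x_2=u$ on $[0,3]$, with
$$2J=x_1(3)^2+2x_2(3)^2+\int_0^3\big(2x_1^2+2x_1x_2+4x_2^2+\tfrac12u^2\big)\,dt.$$
It is solved there from the zero guess with $K=0.02$ and $k=0.1$. The control variation $1$ produces the state variation $(t^2/2,t)$, so the curvature is at least
$$\frac{38.25+80.55+1.5}{3/0.02}=0.802.$$
Thus $k$ is less than one eighth of the curvature. The computation converges because its evolution is a stable linear system with a decaying input. By Theorem 2, there is an analytic problem with the same dimensions, and curvature below $0.11$, for which the same gains make every feasible guess succeed and the zero guess diverge.

**Example 2**: Minimize the function of Eq. (19) on $\mathbb R^3$ subject to $x_3=0$. With the identity metric, the feedback linearization flow of Ref. [4] is
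$$(s,y)'=-\nabla_{s,y}\varphi,\qquad x_3'=-kx_3.$$
The cost is bounded below with bounded gradient, and the constraint is linear with full rank, as that reference requires. Every feasible start converges to the unique Karush–Kuhn–Tucker point. By the proof of Theorem 4, for each $\delta>0$ the start $(3j,-1,\delta)$ escapes to infinity when $j$ is large. So the vanishing optimality error proved in Ref. [4] cannot be strengthened to convergence of the iterates for all gains, even when the feasible flow is globally asymptotically stable.

## V. CONCLUSION

For regular fixed-time problems with at least two states and curvature below $\Lambda$, the modified EPDE always inherits global convergence from the feasible VEM exactly when $k\ge\Lambda$. Below this threshold, arbitrarily small residuals can sustain divergence or, with at least four states, cycling. A Lyapunov functional that is valid for all gains may show that the error in the optimality conditions vanishes, but it cannot show that the variables approach a solution. The bound concerns the worst case, and particular problems may converge with smaller gains. With three states, a scheme that improves on it must give up locality or separability, or restore feasibility faster.
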